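\documentclass[letterpaper,journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXP}{\mathsf{EXP}}

\begin{document}
\title{No-Signaling Everywhere: Any Constant Number of Provers in Polynomial Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-round proof systems that are sound against no-signaling provers capture $\PSPACE$ with two provers and $\EXP$ with polynomially many. The range in between has been open, already for three provers, except when the soundness error is small. We show that every constant number $k\geq2$ of provers captures exactly $\PSPACE$, even if the gap between completeness and soundness is only inverse polynomial. More generally, we approximate the no-signaling value of a $k$-prover game of size $N$ to within $\epsilon$ in parallel time and in space $(k^k\log N/\epsilon)^{O(k)}$. It follows that $o(\sqrt{n/\log n})$ provers cannot verify all computations of length $2^{O(n)}$, unless these can all be simulated in space $2^{o(n)}$. The proof treats no-signaling as a family of pointwise constraints, one group for each partial answer. Following an idea from everywhere learning, it prices their violation with an $L_1$ penalty, which clips the multipliers and makes the Lagrangian stable under a change of the underlying measure. Applying this step once per prover yields a near-optimal strategy that is exactly no-signaling.
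\end{abstract}

\section{Introduction}

We study the power of \emph{no-signaling proofs}. A verifier sends one question to each of $k$ provers and decides whether to accept their answers. Cheating provers may correlate their answers in any way, provided that the answers of a group reveal nothing about the questions sent to the others. Soundness against such provers is what allows a multi-prover proof to be compiled into a one-round scheme for delegating computation~\cite{KRR}. With two provers, no-signaling proofs capture $\PSPACE$~\cite{IKM,Ito}. With polynomially many provers they capture $\EXP$~\cite{KRR}. These results leave open what happens in between, a problem stated explicitly in~\cite{HK}.

Holden and Kalai~\cite{HK} showed that $k=O(\sqrt{\log n})$ provers stay within $\PSPACE$ when the error is very small. Their argument needs completeness and soundness errors of at most $2^{-Ck^2}$ for a suitable constant $C$. Parallel repetition cannot remove this restriction, because there is a three-prover game whose no-signaling value is $2/3$ however often it is repeated~\cite{HY}. For three provers with perfect completeness and soundness error $0.9$, the best upper bound known to us is $\EXP$, which follows from solving the linear program for the value of the game.

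We settle the problem for every constant number of provers. Our starting point is the analysis of pointwise constraints by Boero, Hounie, Chamon, and Ribeiro~\cite{BHCR}. They view a multiplier as a density with respect to the data distribution. When this density is bounded, the distribution can be replaced by an approximation at little cost in the Lagrangian. The bound can be enforced by clipping, which is dual to an $L_1$ penalty on slack variables. We write no-signaling in a form to which this idea applies (Lemma~\ref{lem:lp}). The data points are the partial answers of the provers, and each carries its own constraints, however unlikely it is.

Two things differ from the learning setting. First, the distribution of the partial answers is the unknown strategy itself. We therefore learn a reference measure slowly and keep the strategy close to it while the multipliers are updated. Second, the constraints must hold exactly in the end. Here the slack of a partial answer can be added to its probability, which repairs its constraints and disturbs only those of shorter partial answers. Together, these observations let us enforce the constraints one length at a time (Lemma~\ref{lem:step}), starting from a packing problem that can be solved in few parallel rounds (Lemma~\ref{lem:base}).

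The result is an exactly no-signaling strategy of near-optimal value (Proposition~\ref{prop:recover}) and a parallel approximation scheme for that value (Theorem~\ref{thm:alg}). Thus any constant number $k\geq2$ of provers captures $\PSPACE$. Moreover, a polynomial number of provers, as used in~\cite{KRR}, is necessary for $\EXP$ unless exponential time can be simulated in subexponential space (Theorem~\ref{thm:mip}).

\subsection{Related Work}

\textbf{No-Signaling Proofs}.
Ito~\cite{Ito} reduces two-prover games to mixed packing and covering programs. Holden and Kalai~\cite{HK} work with the sub-no-signaling relaxation of Lancien and Winter~\cite{LW}. They round a relaxed strategy of value $1-2^{-\Omega(k^2)}$ to a no-signaling strategy of value $2^{-O(k^2)}$. This relaxation does not approximate the value when $k\geq3$ (Example~\ref{ex:anti}). We use a nested variant of it as the domain on which the remaining constraints are enforced. The sensitivity of the value to small amounts of signaling is used in~\cite{BFS,ARV}, with constants that depend on the game.

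\noindent
\textbf{Pointwise Constraints}.
From~\cite{BHCR} we take the correspondence between $L_1$ slack and clipped multipliers, and the use of bounded multipliers to pass from one measure to another. In that work the two measures are a population and a sample. Here they are a strategy and a slowly moving estimate of it. We prove the versions that we need.

\noindent
\textbf{Parallel Linear Programming}.
Positive linear programs admit fast parallel approximation schemes~\cite{LN,Young}. Our constraints have coefficients of both signs, so those results do not apply directly. Lemma~\ref{lem:base} adapts the truncated multiplicative steps of Allen-Zhu and Orecchia~\cite{AO} to a nested norm and a changing objective, using the standard passage between regret and cones~\cite{ABH}. Lemma~\ref{lem:step} uses multiplicative weights~\cite{AHK} and their unnormalized version~\cite{KW}. Running one learner per partial history is familiar from counterfactual regret minimization~\cite{ZJBP}, and separating time scales from stochastic approximation~\cite{Borkar}.

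\section{No-Signaling Games}
\label{sec:games}

A \emph{game} consists of a finite set of questions, a family $\Omega$ of $k$-element sets of questions called \emph{contexts}, a finite answer set $A$ with $|A|\geq2$, a distribution $\pi$ on $\Omega$, and payoffs $V(q,a)\in[0,1]$ for $q\in\Omega$ and $a\in A^q$. A \emph{strategy} gives a distribution $x(\cdot\,|\,q)$ on $A^q$ for each context. It is \emph{no-signaling} if $x(\cdot\,|\,q)$ and $x(\cdot\,|\,q')$ have the same marginal on $q\cap q'$ for all $q,q'\in\Omega$. The \emph{value} of the game is
\begin{equation}
\omega=\max_{x\text{ no-signaling}}\ \sum_{q,a}\pi(q)\,V(q,a)\,x(a\,|\,q).
\end{equation}
We measure size by $N=|\Omega|(|A|+1)^k$ and write $L=\lceil\log_2N\rceil$. The definition covers two settings.

\noindent
\textbf{Multi-prover games}. The questions are the disjoint union of the question sets of $k$ provers, and a context contains one question for each prover. Usually $\Omega$ contains all such tuples. Some authors keep only those in the support of $\pi$. Our results hold under either convention.

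\noindent
\textbf{Sherali--Adams relaxations}. The questions are the variables of a constraint satisfaction problem of arity at most $k$, and $\Omega$ contains all sets of $k$ variables. Then $\omega$ is the normalized value of the relaxation by consistent $k$-local distributions~\cite{SA}.

\subsection{A pointwise formulation}

A \emph{partial answer} $\sigma$ is a map from a subset $\dom\sigma$ of some context to $A$. Its \emph{level} is $|\sigma|=|\dom\sigma|$. Let $\Sigma$ be the set of partial answers, so that $|\Sigma|\leq N$. Let $\Sigma_j$ contain those of level $j$, and $\Sigma(q)$ those with $\dom\sigma\subseteq q$. We write $\tau\succeq\sigma$ if $\tau$ extends $\sigma$, and $\tau\succ\sigma$ if it does so strictly. The empty partial answer is $\emptyset$. Vectors are indexed by $\Sigma$, with unit vectors $e_\sigma$. Inequalities and absolute values of vectors are coordinatewise, and a linear form is identified with its vector of coefficients.

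For $q\in\Omega$ and $\sigma\in\Sigma(q)$, define
\begin{equation}\label{eq:h}
h_{\sigma,q}(f)=-\sum_{\tau\in\Sigma(q),\ \tau\succeq\sigma}(-1)^{|\tau|-|\sigma|}f_\tau .
\end{equation}
Let $r_\sigma=\pi(q)V(q,\sigma)$ if $\dom\sigma$ is a context $q$, and $r_\sigma=0$ otherwise. Consider the problem
\begin{equation}\label{P:primal}\tag{P}
\begin{aligned}
\max_{f\geq0,\ f_\emptyset=1}\quad&\ip{r}{f}\\
\text{s.t.}\quad&h_{\sigma,q}(f)\leq0\quad\forall\,q\in\Omega,\ \sigma\in\Sigma(q),
\end{aligned}
\end{equation}
and let $\cP$ be its feasible set. One should think of provers who may abstain. Then $f_\sigma$ is the probability that their reply extends $\sigma$, and $-h_{\sigma,q}(f)$ is the probability that their reply to $q$ is exactly $\sigma$.

We also need a relaxation. Let $J_\sigma$ be the set of questions $v\notin\dom\sigma$ such that $\dom\sigma\cup\{v\}$ lies in a context. For $v\in J_\sigma$, let $\sigma+(v,a)$ extend $\sigma$ by the answer $a$ to $v$, and put
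\begin{equation}
m_{\sigma,v}(f)=\sum_{a\in A}f_{\sigma+(v,a)} .
\end{equation}
The relaxation is the polytope
\begin{equation}\label{eq:K}
\cK=\big\{f\geq0:\ f_\emptyset=1,\ m_{\sigma,v}(f)\leq f_\sigma\ \ \forall\,\sigma,\ v\in J_\sigma\big\}.
\end{equation}

\begin{lemma}[Pointwise formulation]\label{lem:lp}
The optimal value of~\eqref{P:primal} is $\omega$. Every $f\in\cP$ defines a no-signaling strategy with payoff at least $\ip{r}{f}$. Moreover, $\cP\subseteq\cK$, and $\cP$ contains the point $f^\circ_\sigma=|A|^{-|\sigma|}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{apx:lp}.
\end{proof}

Iterating the constraints in~\eqref{eq:K} shows that, for $f\in\cK$ and $\dom\sigma\subseteq S\subseteq q$,
\begin{equation}\label{eq:marg}
\sum_{\tau\succeq\sigma,\ \dom\tau=S}f_\tau\leq f_\sigma .
\end{equation}
In particular, $f\leq1$ and $\ip{r}{f}\leq1$ on $\cK$. Put $\kappa_\sigma=(2k)^{k-|\sigma|}$ and $\kappa=(2k)^k$. Since $\sum_{i\geq1}\binom{k}{i}(2k)^{-i}\leq e^{1/2}-1<1$, summing~\eqref{eq:marg} over $S$ gives
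\begin{equation}\label{eq:kappa}
\sum_{\tau\in\Sigma(q),\ \tau\succ\sigma}\kappa_\tau f_\tau\leq\kappa_\sigma f_\sigma
\qquad\forall\,f\in\cK .
\end{equation}
Thus, on $\cK$, the terms of each constraint are bounded relative to the mass of its own partial answer. Optimizing over $\cK$ alone is nevertheless not enough, as the following known game shows~\cite{ARV,LW,HY}.

\begin{example}\label{ex:anti}
Three provers each receive a bit and return a bit, and $\Omega$ contains all eight triples. The verifier picks a uniform triple with exactly two ones. It accepts if the two provers who received a one answer differently. In the context $(1,1,1)$, at most two of the three pairs of answers differ, so $\omega\leq2/3$.

Now let the two relevant provers return uniformly random unequal bits in each of the three tested contexts, and let the third return $0$. These three distributions have consistent marginals. Use the marginals as $f_\sigma$ when $\dom\sigma$ lies in a tested context, and set $f_\sigma=0$ otherwise. Then $f\in\cK$ and $\ip{r}{f}=1$.
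\end{example}

We enforce the missing constraints through their multipliers.

\section{Clipped Multipliers}
\label{sec:dual}

Let $I_\sigma$ consist of the contexts that contain $\dom\sigma$, together with a null index $0$ for which $h_{\sigma,0}=0$. Fix a level $j$ and prices $w_\sigma>0$. Give each $\sigma\in\Sigma_j$ one slack variable, shared by all its constraints. For every $f$,
\begin{multline}\label{eq:clip}
\min_u\Big\{\sum_{\sigma\in\Sigma_j}w_\sigma u_\sigma:\ h_{\sigma,q}(f)\leq u_\sigma\ \ \forall\,\sigma\in\Sigma_j,\ q\in I_\sigma\Big\}\\
=\max_\lambda\sum_{\sigma\in\Sigma_j}w_\sigma\sum_{q\in I_\sigma}\lambda_{\sigma,q}\,h_{\sigma,q}(f),
\end{multline}
where each $\lambda_\sigma$ ranges over the distributions on $I_\sigma$. Indeed, both sides equal $\sum_\sigma w_\sigma\max_{q\in I_\sigma}h_{\sigma,q}(f)$. This is the counterpart of~\cite[Proposition~1]{BHCR}: an $L_1$ penalty clips the total multiplier at $\sigma$ to $w_\sigma$.

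By~\eqref{eq:h}, the form $h_{\sigma,q}$ contains $f_\sigma$ with coefficient $-1$, and otherwise only coordinates of higher level. Adding the slack in~\eqref{eq:clip} to $f$ therefore satisfies every constraint of level $j$ and leaves the constraints of higher levels unchanged. This suggests an induction on the level.

\subsection{Solutions at a given level}

Fix $\epsilon\in(0,1)$ and set
\begin{equation}\label{eq:params}
\begin{gathered}
\zeta=\frac{\epsilon}{k+1},\qquad B=3\kappa,\qquad\gamma=\frac{16\kappa^2B}{\zeta},\\
\alpha=\frac{\zeta}{8\gamma B},\qquad T=\Big\lceil\frac{2L}{\alpha^2}\Big\rceil .
\end{gathered}
\end{equation}
The induction adds nonlinear terms to the objective. We therefore replace the vector $r$ by a vector field.

\begin{definition}[Instance]\label{def:instance}
An \emph{instance of level $j$} is a price vector $w$ with entries at least $1/N$, together with a map $G:\cK\to\reals^\Sigma$, such that every $f\in\cK$ satisfies $|G(f)|\leq w$ and
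\begin{equation}\label{eq:mass}
\sum_{|\sigma|\geq j}\kappa_\sigma w_\sigma f_\sigma\leq B,
\qquad
\sum_{|\sigma|<j}w_\sigma f_\sigma\leq j(\gamma+2)B .
\end{equation}
\end{definition}

\begin{definition}[Solution]\label{def:solution}
A \emph{solution} of such an instance is a finite list $\cL$ of strictly positive points of $\cK$ and a slack vector $u\geq0$ with the following properties. Here $\E$ is the average over $f\in\cL$, and $\bar f=\E f$.
\begin{enumerate}
\item \emph{Bounded slack:} $u_\sigma=0$ if $|\sigma|<j$, and $\bar f_\sigma+u_\sigma\leq\kappa_\sigma\bar f_\sigma$ for all $\sigma$.
\item \emph{Exact feasibility:} $h_{\sigma,q}(\bar f+u)\leq0$ whenever $|\sigma|\geq j$.
\item \emph{Approximate optimality:} for every $f^\star\in\cP$,
\begin{equation}\label{eq:opt}
\E\ip{G(f)}{f^\star-f}+\ip{w}{u}\leq(k+1-j)\zeta .
\end{equation}
\end{enumerate}
\end{definition}

When $G$ is constant, \eqref{eq:opt} says that $\bar f$ is nearly as good as every feasible point, even after it has paid for its slack.

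\subsection{Solving an instance in few rounds}

A \emph{round} is one iteration of the update~\eqref{eq:yupdate} in Appendix~\ref{apx:base}. It evaluates the field once and changes all coordinates in parallel.

\begin{theorem}[Few rounds suffice]\label{thm:rounds}
Every instance of level $0$ can be solved in $(\kappa L/\epsilon)^{O(k)}$ rounds.
\end{theorem}
\begin{proof}
We use downward induction on the level. At level $k$, exact feasibility only requires nonnegativity, so the task is to optimize over $\cK$.

\begin{lemma}[The top level]\label{lem:base}
An instance of level $k$ can be solved in $T_0=(\kappa L/\epsilon)^{O(1)}$ rounds, with $u=0$ and a list of length $T_0$.
\end{lemma}

Now let $(w,G)$ have level $j<k$. In the following procedure, $\sigma$ ranges over $\Sigma_j$ and $q$ over $I_\sigma$. The procedure has phases $s=1,\dots,T$, each with steps $t=1,\dots,T$. A \emph{reference measure} $\mu^s$ on $\Sigma_j$ is fixed during each phase, starting from $\mu^1_\sigma=f^\circ_\sigma$. The deviation from it is
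\begin{equation}\label{eq:g}
g^s_\sigma(f)=\frac{f_\sigma-\mu^s_\sigma}{f_\sigma+\mu^s_\sigma}\in[-1,1].
\end{equation}
At the start of each phase, every $\lambda^{s,1}_\sigma$ is uniform on $I_\sigma$.

Step $(s,t)$ solves the instance of level $j+1$ given by
\begin{align}
G^{s,t}(f)&=G(f)-\sum_\sigma w_\sigma\Big(\gamma g^s_\sigma(f)e_\sigma+\sum_q\lambda^{s,t}_{\sigma,q}h_{\sigma,q}\Big),\label{eq:Gst}\\
w^{s,t}&=w+\sum_\sigma w_\sigma\Big(\gamma e_\sigma+\sum_q\lambda^{s,t}_{\sigma,q}|h_{\sigma,q}|\Big).\label{eq:wst}
\end{align}
Let $(\cL^{s,t},u^{s,t})$ be the solution, let $\bar f^{s,t}$ be the mean of its list, and put $\hat f^{s,t}=\bar f^{s,t}+u^{s,t}$. The multipliers respond to the \emph{relative} violations,
\begin{equation}\label{eq:lupdate}
\ell^{s,t}_{\sigma,q}=\frac{h_{\sigma,q}(\hat f^{s,t})}{2\kappa\bar f^{s,t}_\sigma},
\qquad
\lambda^{s,t+1}_{\sigma,q}\propto\lambda^{s,t}_{\sigma,q}\big(1+\alpha\ell^{s,t}_{\sigma,q}\big).
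\end{equation}
At the end of phase $s$, let $\bar g^s_\sigma$ be the average of $g^s_\sigma(f)$ over all $t$ and $f\in\cL^{s,t}$, and set
\begin{equation}\label{eq:muupdate}
\mu^{s+1}_\sigma=\mu^s_\sigma\big(1+\alpha\bar g^s_\sigma\big).
\end{equation}
The output is the concatenation $\cL$ of all the lists, with slack
\begin{equation}\label{eq:newslack}
u=\E_{s,t}\,u^{s,t}+\nu,
\qquad
\nu_\sigma=\max_{q}h_{\sigma,q}\big(\E_{s,t}\,\hat f^{s,t}\big).
\end{equation}
Here $\E_{s,t}$ averages over the $T^2$ steps, and $\nu$ vanishes outside $\Sigma_j$.

\begin{lemma}[Enforcing one level]\label{lem:step}
Each pair $(w^{s,t},G^{s,t})$ is an instance of level $j+1$. If the $T^2$ calls return solutions with lists of equal length, then $(\cL,u)$ solves $(w,G)$.
\end{lemma}

Lemmas~\ref{lem:base} and~\ref{lem:step} are proved in Appendices~\ref{apx:base} and~\ref{apx:step}. By induction, they solve an instance of level $j$ in $T^{2(k-j)}T_0$ rounds, with a list of that length. The claim follows from~\eqref{eq:params}.
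\end{proof}

\subsection{Discussion}

\noindent
\textbf{Bounded multipliers allow a change of measure.}
The penalty in~\eqref{eq:clip} is an integral of relative violations against the measure $w_\sigma f_\sigma$. The update~\eqref{eq:lupdate} has small regret at every $\sigma$, including very unlikely ones. These regrets can be integrated against a fixed measure, but $f$ changes from step to step. Because both the multipliers and the relative violations are bounded, we may integrate against $w_\sigma\mu^s_\sigma$ instead. The error is proportional to $\sum_\sigma w_\sigma|f_\sigma-\mu^s_\sigma|$, with no dependence on the number of constraints.

\vspace{0.2cm}
\noindent
\textbf{The reference measure is learned.}
The term with $\gamma$ in~\eqref{eq:Gst} pulls $f$ toward $\mu^s$ and pays for this error. It could also hold $f$ away from the optimum. The update~\eqref{eq:muupdate} prevents this on average, since the relative entropy from any feasible point to $\mu^1$ is only logarithmic in $N$.

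\vspace{0.2cm}
\noindent
\textbf{Multipliers at one level are prices at the next.}
Slack at a higher level disturbs the constraints of level $j$. The prices in~\eqref{eq:wst} charge for this disturbance at the current multipliers. The large factor $\gamma$ enters only the prices of level $j$, so it does not compound along the induction.

\section{Primal Recovery in Small Space}
\label{sec:primal}

We now apply Theorem~\ref{thm:rounds} to the game. We first recover a strategy and its value, and then turn to proof systems.

\subsection{Approximating the value}

Take $G(f)=r$ and $w=r+e_\emptyset+\mathbf 1/N$, where $\mathbf 1$ is the all-ones vector. By~\eqref{eq:marg}, $\ip{w}{f}\leq3$ on $\cK$. Hence this is an instance of level $0$.

\begin{proposition}[Primal recovery]\label{prop:recover}
Let $(\cL,u)$ solve this instance. Then $\tilde f=(\bar f+u)/(1+u_\emptyset)$ lies in $\cP$, and $\hat\omega=\ip{r}{\bar f}-u_\emptyset$ satisfies
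\begin{equation}
\omega-\epsilon\leq\hat\omega\leq\ip{r}{\tilde f}\leq\omega .
\end{equation}
\end{proposition}
\begin{proof}
The forms $h_{\sigma,q}$ are linear and $\bar f_\emptyset=1$, so exact feasibility gives $\tilde f\in\cP$. Lemma~\ref{lem:lp} then gives the last inequality. The middle one holds because $r\geq0$, $u\geq0$, and $z/(1+u_\emptyset)\geq z-u_\emptyset$ for $z=\ip{r}{\bar f}\in[0,1]$. For the first, apply~\eqref{eq:opt} to an optimal $f^\star$ and use $\ip{w}{u}\geq u_\emptyset$.
\end{proof}

The procedure never branches on the data, so it can be carried out with finite precision. We assume that $\epsilon$ and the entries of $r$ are given in binary.

\begin{theorem}[Parallel approximation]\label{thm:alg}
The value of a game can be approximated to within $\epsilon$ deterministically in parallel time
\begin{equation}\label{eq:bound}
\big(k^k\log N/\epsilon\big)^{O(k)},
\end{equation}
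with total work $N^{O(1)}$ times~\eqref{eq:bound}. It can also be approximated in work space~\eqref{eq:bound}.
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:alg}.
\end{proof}

For fixed $k$ and $\epsilon\geq1/\mathrm{polylog}(N)$, the parallel time is polylogarithmic and the work is polynomial. This applies, in particular, to every fixed level of the Sherali--Adams hierarchy over an arbitrary alphabet.

\subsection{The power of no-signaling provers}

A \emph{$k$-prover no-signaling proof system} for a language is a randomized polynomial-time verifier that exchanges one round of messages with $k=k(n)$ provers on inputs of length $n$. The resulting game must have value at least $c(n)$ on members and at most $s(n)$ on nonmembers. The functions $k$, $c$, and $s$ are computable in time polynomial in $n$, and $c(n)-s(n)\geq1/\mathrm{poly}(n)$. This includes systems whose honest provers are classical.

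For the lower bound we use the theorem of Ito, Kobayashi, and Matsumoto~\cite{IKM}: every language in $\PSPACE$ has a two-prover one-round system with perfect completeness and exponentially small soundness error against no-signaling provers.

\begin{theorem}[Few provers, small space]\label{thm:mip}
A language with a $k$-prover no-signaling proof system is decidable in space $(k^kn)^{O(k)}$. Consequently:
\begin{enumerate}
\item For every constant $k\geq2$, the languages with $k$-prover no-signaling proof systems are exactly those in $\PSPACE$.
\item If every language in $\mathsf{DTIME}(2^{O(n)})$ has such a system with $o(\sqrt{n/\log n})$ provers, then every such language is decidable in space $2^{o(n)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:mip}.
\end{proof}

\section{Conclusions}

A constant number of no-signaling provers is no more powerful than two, and verifying exponential time requires polynomially many unless it can be simulated in subexponential space. The proof attaches constraints to partial answers, clips their multipliers through an $L_1$ penalty, and converts the slack into an exact repair, one level at a time. Our results concern one-round systems. When $k$ grows with $n$, our space bound is superpolynomial, so the bound of~\cite{HK} remains stronger for systems with $O(\sqrt{\log n})$ provers and very small error. We do not know whether a slowly growing number of provers stays within $\PSPACE$ for every gap.

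\appendices

\section{Proof of Lemma~\ref{lem:lp}}
\label{apx:lp}

\noindent
\textbf{From strategies to feasible points.}
Given a no-signaling strategy, let $f_\sigma$ be the probability that the answers extend $\sigma$. This is the same in every context containing $\dom\sigma$. For each $S$ with $\dom\sigma\subseteq S\subseteq q$, the sum in~\eqref{eq:marg} equals $f_\sigma$. Hence
\begin{equation}
h_{\sigma,q}(f)=-f_\sigma\sum_{S'\subseteq q\setminus\dom\sigma}(-1)^{|S'|},
\end{equation}
which is $0$ if $|\sigma|<k$ and $-f_\sigma$ otherwise. So $f\in\cP$, and $\ip{r}{f}$ is the payoff of the strategy. Uniformly random answers give $f^\circ$.

\noindent
\textbf{From feasible points to strategies.}
Let $f\in\cP$ and $\tilde x(\tau\,|\,q)=-h_{\tau,q}(f)\geq0$. With all sums restricted to $\Sigma(q)$,
\begin{equation}
\sum_{\tau\succeq\sigma}\tilde x(\tau\,|\,q)
=\sum_{\rho\succeq\sigma}f_\rho\sum_{\sigma\preceq\tau\preceq\rho}(-1)^{|\rho|-|\tau|}=f_\sigma ,
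\end{equation}
because the inner sum vanishes unless $\rho=\sigma$. Taking $\sigma=\emptyset$ shows that $\tilde x(\cdot\,|\,q)$ is a distribution on $\Sigma(q)$. Under it, $f_\sigma$ is the probability of extending $\sigma$. The events of extending $\sigma+(v,a)$ are disjoint for distinct $a$, so $f\in\cK$.

Let $\dom\sigma\subseteq S\subseteq q$. The random partial answer restricts to exactly $\sigma$ on $S$ when it extends $\sigma$ and answers no other question of $S$. By inclusion--exclusion, this has probability
\begin{equation}
\sum_{\tau\succeq\sigma,\ \dom\tau\subseteq S}(-1)^{|\tau|-|\sigma|}f_\tau ,
\end{equation}
which does not depend on $q$. Filling every missing answer with a fixed element of $A$ therefore gives a no-signaling strategy. Since $V\geq0$, its payoff is at least $\ip{r}{f}$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:base}}
\label{apx:base}

Let $Z=B+k(\gamma+2)B$. By~\eqref{eq:mass}, $\ip{w}{f}\leq Z$ on $\cK$. Put $\tilde w=w+Ze_\emptyset$, so that $\ip{\tilde w}{f}\leq2Z$ on $\cK$. Set
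\begin{equation}
\begin{gathered}
\delta=\frac{\zeta}{12Z},\qquad p=\Big\lceil\frac{kL}{\delta}\Big\rceil,\\
\eta=\frac{\delta^3}{8kp},\qquad T_0=\Big\lceil\frac{4Z+2L}{\eta\delta}\Big\rceil .
\end{gathered}
\end{equation}
Note that $\delta\leq1/2$. Here and in Appendix~\ref{apx:step} we use $\ln(1+z)\geq z-z^2$ for $|z|\leq1/2$.

\noindent
\textbf{A smooth parametrization.}
For $y\geq0$, define $M=M(y)$ from level $k$ downward by
\begin{equation}\label{eq:M}
M_\sigma=\Big(y_\sigma^p+\sum_{v\in J_\sigma}m_{\sigma,v}(M)^p\Big)^{1/p}.
\end{equation}
At level $k$ the sum is empty and $M_\sigma=y_\sigma$. By induction, each $M_\sigma$ is nondecreasing, convex, homogeneous of degree one, and smooth for $y>0$. Also $M\geq y$ and $m_{\sigma,v}(M)\leq M_\sigma$. Thus $M/M_\emptyset$ is a strictly positive point of $\cK$ whenever $y>0$.

There are at most $1+k|\Omega|\leq N$ terms in~\eqref{eq:M}. For $f\in\cK$, downward induction therefore gives $M_\sigma(f)\leq N^{(k-|\sigma|)/p}f_\sigma$, and so $M(f)\leq e^\delta f\leq(1+2\delta)f$.

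Let $\Phi(y)=\ip{\tilde w}{M(y)}$. Homogeneity and convexity imply that, for $y>0$ and $f\in\cK$,
\begin{equation}\label{eq:euler}
\begin{gathered}
\ip{\nabla\Phi(y)}{y}=\Phi(y),\\
\ip{\nabla\Phi(y)}{f}\leq\Phi(f)\leq(1+2\delta)\ip{\tilde w}{f}.
\end{gathered}
\end{equation}

\noindent
\textbf{Stability of the gradient.}
Differentiating~\eqref{eq:M} gives
\begin{multline}\label{eq:gradM}
\nabla M_\sigma=\Big(\frac{y_\sigma}{M_\sigma}\Big)^{p-1}e_\sigma\\
+\sum_{v\in J_\sigma}\Big(\frac{m_{\sigma,v}(M)}{M_\sigma}\Big)^{p-1}\sum_{a\in A}\nabla M_{\sigma+(v,a)} .
\end{multline}
Suppose $e^{-\theta}y\leq y'\leq e^\theta y$. By monotonicity and homogeneity, the same bounds relate $M(y')$ to $M(y)$. Each coefficient in~\eqref{eq:gradM} then changes by a factor between $e^{-2p\theta}$ and $e^{2p\theta}$. All terms are nonnegative and the gradients at level $k$ are constant, so
\begin{equation}\label{eq:stable}
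e^{-2kp\theta}\,\nabla\Phi(y)\leq\nabla\Phi(y')\leq e^{2kp\theta}\,\nabla\Phi(y).
\end{equation}

\noindent
\textbf{The iteration.}
Start from $y^1=f^\circ$. For $t=1,\dots,T_0$, let $f^t=M(y^t)/M_\emptyset(y^t)$ and
\begin{equation}
R^t=\tilde w+G(f^t)-\ip{G(f^t)}{f^t}\,e_\emptyset .
\end{equation}
Then update every coordinate by
\begin{equation}\label{eq:yupdate}
y^{t+1}_\sigma=y^t_\sigma(1+\eta\xi^t_\sigma),
\qquad
\xi^t_\sigma=\frac{R^t_\sigma-\partial_\sigma\Phi(y^t)}{\tilde w_\sigma+\delta\,\partial_\sigma\Phi(y^t)} .
\end{equation}
The output is $\cL=(f^1,\dots,f^{T_0})$ and $u=0$. The first two properties in Definition~\ref{def:solution} are immediate, so it remains to prove~\eqref{eq:opt}.

Since $|G(f^t)|\leq w$ and $|\ip{G(f^t)}{f^t}|\leq Z$, we have $0\leq R^t\leq2\tilde w$. Hence $|\xi^t_\sigma|\leq1/\delta$, and all iterates are positive. For every $f\in\cK$,
\begin{equation}\label{eq:R}
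\ip{R^t-\tilde w}{f}=\ip{G(f^t)}{f-f^t}.
\end{equation}
Taking $f=f^t$ and rescaling gives $\ip{R^t}{M(y^t)}=\Phi(y^t)$. As $y^t\leq M(y^t)$, it follows that
\begin{equation}\label{eq:Ry}
\ip{R^t}{y^t}\leq\Phi(y^t).
\end{equation}

\noindent
\textbf{The potential grows slowly.}
Let $\Psi(y)=\ip{\tilde w}{y}+\delta\Phi(y)$. The denominator in~\eqref{eq:yupdate} is $\partial_\sigma\Psi(y^t)$. By~\eqref{eq:euler} and~\eqref{eq:Ry},
\begin{equation}
\ip{\nabla\Psi(y^t)}{y^{t+1}-y^t}=\eta\big(\ip{R^t}{y^t}-\Phi(y^t)\big)\leq0 .
\end{equation}
For $y'$ on the segment from $y^t$ to $y^{t+1}$, \eqref{eq:stable} applies with $\theta=2\eta/\delta$. Since $2kp\theta\leq1$, it gives
\begin{equation}
|\nabla\Psi(y')-\nabla\Psi(y^t)|\leq\frac{8kp\eta}{\delta}\,\nabla\Psi(y^t).
\end{equation}
Integrate along the segment, using $|y^{t+1}-y^t|\leq(\eta/\delta)y^t$ and $\ip{\nabla\Psi(y)}{y}=\Psi(y)$. This yields
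\begin{equation}
\Psi(y^{t+1})\leq\Big(1+\frac{8kp\eta^2}{\delta^2}\Big)\Psi(y^t)=(1+\eta\delta)\Psi(y^t).
\end{equation}
Moreover, $\Psi(y^1)\leq4Z$ by~\eqref{eq:euler}.

\noindent
\textbf{A bound at every coordinate.}
Fix $\sigma$. We have $\tilde w_\sigma y^1_\sigma\geq N^{-2}$ and $\tilde w_\sigma y^{T_0+1}_\sigma\leq\Psi(y^{T_0+1})\leq4Ze^{\eta\delta T_0}$. Therefore,
\begin{equation}
\sum_{t}\ln(1+\eta\xi^t_\sigma)\leq\ln(4ZN^2)+\eta\delta T_0\leq2\eta\delta T_0 .
\end{equation}
Since $(\eta\xi^t_\sigma)^2\leq\eta^2/\delta^2\leq\eta\delta$, the average of $\xi^t_\sigma$ over $t$ is at most $3\delta$.

Write $d=\partial_\sigma\Phi(y^t)/\tilde w_\sigma\geq0$. By~\eqref{eq:yupdate},
\begin{equation}
\frac{R^t_\sigma-\partial_\sigma\Phi(y^t)}{\tilde w_\sigma}=\xi^t_\sigma+\delta\,d\,\xi^t_\sigma\leq\xi^t_\sigma+\delta .
\end{equation}
The inequality is clear if $\xi^t_\sigma\leq0$. Otherwise $d\,\xi^t_\sigma\leq d(2-d)\leq1$. Averaging over $t$ gives
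\begin{equation}\label{eq:coord}
\E_t\big[R^t-\nabla\Phi(y^t)\big]\leq4\delta\,\tilde w .
\end{equation}

\noindent
\textbf{Approximate optimality.}
Let $f^\star\in\cP\subseteq\cK$. Combining~\eqref{eq:R}, \eqref{eq:coord}, and~\eqref{eq:euler},
\begin{equation}
\begin{aligned}
\E_t\ip{G(f^t)}{f^\star-f^t}&=\E_t\ip{R^t-\tilde w}{f^\star}\\
&\leq6\delta\ip{\tilde w}{f^\star}\leq12\delta Z=\zeta .
\end{aligned}
\end{equation}
This is~\eqref{eq:opt} for $j=k$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:step}}
\label{apx:step}

Throughout, $\sigma$ ranges over $\Sigma_j$ and $q$ over $I_\sigma$. By~\eqref{eq:mass},
\begin{equation}\label{eq:levelmass}
\sum_\sigma w_\sigma f_\sigma\leq B\qquad\forall\,f\in\cK .
\end{equation}
Since $\alpha\leq1/2$, the reference measures stay strictly positive.

\noindent
\textbf{The calls are instances.}
Suppose that each $\lambda^{s,t}_\sigma$ is a distribution, as is the case for $t=1$. From~\eqref{eq:g}--\eqref{eq:wst}, $w^{s,t}\geq w$ and $|G^{s,t}(f)|\leq w^{s,t}$. Prices below level $j$ are unchanged, and those at level $j$ grow by a factor of at most $\gamma+2$. With~\eqref{eq:levelmass}, this gives the second bound in~\eqref{eq:mass} for $j+1$. For the first bound, \eqref{eq:kappa} gives
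\begin{equation}
\sum_{|\tau|>j}\kappa_\tau w^{s,t}_\tau f_\tau
\leq\sum_{|\tau|>j}\kappa_\tau w_\tau f_\tau+\sum_\sigma\kappa_\sigma w_\sigma f_\sigma\leq B .
\end{equation}

The solution of the call has bounded slack, so $\hat f^{s,t}_\sigma=\bar f^{s,t}_\sigma$ and $\hat f^{s,t}_\tau\leq\kappa_\tau\bar f^{s,t}_\tau$ for all $\tau$. Applying~\eqref{eq:kappa} to $\bar f^{s,t}\in\cK$ yields
\begin{equation}\label{eq:width}
-(\kappa_\sigma+1)\bar f^{s,t}_\sigma\leq h_{\sigma,q}(\hat f^{s,t})\leq(\kappa_\sigma-1)\bar f^{s,t}_\sigma .
\end{equation}
These bounds also hold for the null index. Thus $|\ell^{s,t}_{\sigma,q}|\leq1$, and the next multipliers are again distributions.

\noindent
\textbf{Bounded slack and exact feasibility.}
The lists have equal length, so $\bar f=\E_{s,t}\,\bar f^{s,t}$. The null index ensures $\nu\geq0$, and averaging~\eqref{eq:width} gives $\nu_\sigma\leq(\kappa_\sigma-1)\bar f_\sigma$. This is the required bound on $u$ at level $j$. At the other levels it is inherited from the calls.

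At level $j$, for every context $q$ containing $\dom\sigma$,
\begin{equation}
h_{\sigma,q}(\bar f+u)=h_{\sigma,q}\big(\E_{s,t}\,\hat f^{s,t}\big)-\nu_\sigma\leq0 .
\end{equation}
The constraints of higher levels hold for each $\hat f^{s,t}$ and do not involve $\nu$. They therefore hold for $\bar f+u$.

It remains to prove~\eqref{eq:opt}. Fix $f^\star\in\cP$. Let $\E$ denote the average over $s$, $t$, and $f\in\cL^{s,t}$, and define
\begin{align}
\Lambda&=\E\sum_\sigma w_\sigma\sum_q\lambda^{s,t}_{\sigma,q}\,h_{\sigma,q}(\hat f^{s,t}),\\
\Delta&=\E\sum_\sigma w_\sigma\frac{(f_\sigma-\mu^s_\sigma)^2}{f_\sigma+\mu^s_\sigma},\\
\Gamma&=\E\sum_\sigma w_\sigma\,g^s_\sigma(f)\,(f^\star_\sigma-\mu^s_\sigma).
\end{align}

\noindent
\textbf{The guarantee of the calls.}
We use three facts. First, $h_{\sigma,q}(f^\star)\leq0$. Second,
\begin{equation}
g^s_\sigma(f)(f_\sigma-f^\star_\sigma)
=\frac{(f_\sigma-\mu^s_\sigma)^2}{f_\sigma+\mu^s_\sigma}-g^s_\sigma(f)(f^\star_\sigma-\mu^s_\sigma).
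\end{equation}
Third, since $u^{s,t}\geq0$, \eqref{eq:wst} gives
\begin{equation}
\ip{w^{s,t}-w}{u^{s,t}}\geq\sum_\sigma w_\sigma\sum_q\lambda^{s,t}_{\sigma,q}\,h_{\sigma,q}(u^{s,t}).
\end{equation}
Write~\eqref{eq:opt} for each call, insert~\eqref{eq:Gst} and these facts, and average. The result is
\begin{multline}\label{eq:calls}
\E\ip{G(f)}{f^\star-f}+\ip{w}{\E_{s,t}\,u^{s,t}}+\Lambda+\gamma\Delta\\
\leq(k-j)\zeta+\gamma\Gamma .
\end{multline}

\noindent
\textbf{The reference measure.}
For $z\geq0$ and $\mu>0$,
\begin{equation}
\mu\,\frac{z-\mu}{z+\mu}=\frac{z-\mu}{2}-\frac{(z-\mu)^2}{2(z+\mu)}\leq\frac{z-\mu}{2}.
\end{equation}
By~\eqref{eq:muupdate} and~\eqref{eq:levelmass}, the mass $b_s=\sum_\sigma w_\sigma\mu^s_\sigma$ thus satisfies $b_{s+1}\leq b_s+\frac{\alpha}{2}(B-b_s)$. Also $b_1\leq B$, because $f^\circ\in\cK$. Hence
\begin{equation}\label{eq:mumass}
\sum_\sigma w_\sigma\mu^s_\sigma\leq B\qquad\forall\,s .
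\end{equation}
With the convention $0\ln0=0$, let
\begin{equation}
D_s=\sum_\sigma w_\sigma\Big(f^\star_\sigma\ln\frac{f^\star_\sigma}{\mu^s_\sigma}-f^\star_\sigma+\mu^s_\sigma\Big)\geq0 .
\end{equation}
Since $f^\star_\sigma\leq1$ and $\mu^1_\sigma\geq1/N$, we have $D_1\leq B\ln N+B\leq2BL$. Moreover,
\begin{equation}
\begin{aligned}
D_{s+1}-D_s&=\sum_\sigma w_\sigma\big(\alpha\mu^s_\sigma\bar g^s_\sigma-f^\star_\sigma\ln(1+\alpha\bar g^s_\sigma)\big)\\
&\leq-\alpha\sum_\sigma w_\sigma\bar g^s_\sigma(f^\star_\sigma-\mu^s_\sigma)+\alpha^2B .
\end{aligned}
\end{equation}
Summing over the phases gives
\begin{equation}\label{eq:Gamma}
\Gamma\leq\frac{2BL}{\alpha T}+\alpha B\leq2\alpha B .
\end{equation}

\noindent
\textbf{Regret at one partial answer.}
Fix $s$ and $\sigma$, and note that $|I_\sigma|\leq N$. Start the unnormalized weights in~\eqref{eq:lupdate} at one. Comparing one final weight with their sum gives, for every $q$,
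\begin{equation}
\prod_t(1+\alpha\ell^{s,t}_{\sigma,q})
\leq N\exp\Big(\alpha\sum_t\sum_{q'}\lambda^{s,t}_{\sigma,q'}\ell^{s,t}_{\sigma,q'}\Big).
\end{equation}
Take logarithms and use $\ln N\leq\alpha^2T$. With $\E_t$ denoting the average over $t$,
\begin{equation}\label{eq:regret}
\E_t\,\ell^{s,t}_{\sigma,q}\leq\E_t\sum_{q'}\lambda^{s,t}_{\sigma,q'}\ell^{s,t}_{\sigma,q'}+2\alpha .
\end{equation}

\noindent
\textbf{Change of measure.}
By~\eqref{eq:lupdate} and $|\ell^{s,t}_{\sigma,q}|\leq1$,
\begin{equation}
\big|2\kappa\mu^s_\sigma\ell^{s,t}_{\sigma,q}-h_{\sigma,q}(\hat f^{s,t})\big|
\leq2\kappa\,|\bar f^{s,t}_\sigma-\mu^s_\sigma| .
\end{equation}
Multiply~\eqref{eq:regret} by $2\kappa\mu^s_\sigma$, which does not depend on $t$, and apply this estimate on both sides. Because the multipliers at $\sigma$ sum to one, we obtain
\begin{multline}\label{eq:change}
\max_q\E_t\,h_{\sigma,q}(\hat f^{s,t})
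\leq\E_t\sum_q\lambda^{s,t}_{\sigma,q}h_{\sigma,q}(\hat f^{s,t})\\
+4\kappa\,\E_t|\bar f^{s,t}_\sigma-\mu^s_\sigma|+4\kappa\alpha\mu^s_\sigma .
\end{multline}
The slack $\nu_\sigma$ is at most the average over $s$ of the left side. By convexity, $|\bar f^{s,t}_\sigma-\mu^s_\sigma|$ is at most the average of $|f_\sigma-\mu^s_\sigma|$ over $f\in\cL^{s,t}$. The inequality of arithmetic and geometric means gives
\begin{equation}
4\kappa|f_\sigma-\mu^s_\sigma|\leq\gamma\,\frac{(f_\sigma-\mu^s_\sigma)^2}{f_\sigma+\mu^s_\sigma}+\frac{4\kappa^2}{\gamma}(f_\sigma+\mu^s_\sigma).
\end{equation}
Average~\eqref{eq:change} over $s$ and sum with weights $w_\sigma$. Using~\eqref{eq:levelmass} and~\eqref{eq:mumass},
\begin{equation}\label{eq:nu}
\ip{w}{\nu}\leq\Lambda+\gamma\Delta+\frac{8\kappa^2B}{\gamma}+4\kappa\alpha B .
\end{equation}

\noindent
\textbf{Combining the bounds.}
From~\eqref{eq:newslack}, \eqref{eq:calls}, \eqref{eq:Gamma}, and~\eqref{eq:nu},
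\begin{multline}
\E\ip{G(f)}{f^\star-f}+\ip{w}{u}\\
\leq(k-j)\zeta+2\gamma\alpha B+\frac{8\kappa^2B}{\gamma}+4\kappa\alpha B .
\end{multline}
By~\eqref{eq:params} and $\gamma\geq2\kappa$, the last three terms are at most $\zeta/4$, $\zeta/2$, and $\zeta/4$. This proves~\eqref{eq:opt}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:alg}}
\label{apx:alg}

Apply Theorem~\ref{thm:rounds} and Proposition~\ref{prop:recover} with $\epsilon$ replaced by a power of two in $[\epsilon/4,\epsilon/2]$. It suffices to compute $\hat\omega$ to within $\epsilon/2$. Below, $H$ is a sufficiently large bound of the form~\eqref{eq:bound}.

\noindent
\textbf{An arithmetic circuit.}
All loop lengths are fixed in advance. The computation of $\hat\omega$ from $r$ is therefore a circuit whose gates are addition, subtraction, multiplication, division, the maximum of two numbers, and the $p$th root. The vectors $M$ and $\nabla\Phi$ are computed level by level from~\eqref{eq:M} and~\eqref{eq:gradM}. The field in any call is $r$ plus at most $k$ corrections of the form~\eqref{eq:Gst}. Long sums, maxima, and integer powers are computed by binary trees. Thus each round, and each evaluation of~\eqref{eq:wst}--\eqref{eq:newslack}, has depth polynomial in $\kappa L/\epsilon$. The whole circuit has depth at most $H$ and size at most $HN^{O(1)}$.

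\noindent
\textbf{Magnitudes.}
The coordinates of $y$, $\mu$, and $\lambda$ start in $[1/N,1]$. Between resets, each is multiplied at most $\max(T,T_0)$ times by a factor in $[1/4,4]$. From~\eqref{eq:M}, $y_\sigma\leq M_\sigma\leq N^{2k}\max_\tau y_\tau$. Prices lie in $[1/N,ZN]$, as one sees by applying~\eqref{eq:mass} to $f^\circ$. Slacks are at most $\kappa$.

The divisors in the circuit are fixed parameters, the normalizers in~\eqref{eq:lupdate}, and the quantities $M_\sigma$, $\tilde w_\sigma+\delta\,\partial_\sigma\Phi$, $f_\sigma+\mu_\sigma$, and $\bar f^{s,t}_\sigma$. The radicands in~\eqref{eq:M} are at least $y_\sigma^p$. Consequently, in the exact computation every gate has absolute value at most $2^H$, and every divisor and radicand is at least $2^{-H}$.

\noindent
\textbf{Finite precision.}
Each gate is $2^{O(H)}$-Lipschitz within distance $2^{-H-1}$ of its exact inputs. Round the inputs and every gate to $b$ binary places. By induction on the depth, the error at depth $i\leq H$ is at most $2^{O(Hi)-b}$, provided that $b$ is a large enough constant multiple of $H^2$. For such $b$, the final error is at most $\epsilon/2$. Each gate can then be evaluated in time polynomial in $H$, with roots found by bisection. This proves the bounds on parallel time and work.

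\noindent
\textbf{Space.}
Evaluate the rounded circuit depth first, recomputing a gate whenever it is needed, as in~\cite{Borodin}. A gate is named by the loop counters, a bounded number of indices of partial answers, questions, and contexts, and a position in a tree. Its inputs can be determined from this name and the game in space polynomial in $H$. The recursion has depth at most $H$, and each frame stores one name and a bounded number of values of $O(H^2)$ bits. The total space is polynomial in $H$, which is again of the form~\eqref{eq:bound}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:mip}}
\label{apx:mip}

\noindent
\textbf{The space bound.}
Fix an input of length $n$, and pad the messages to a common polynomial length. The resulting game has $\log N\leq\mathrm{poly}(n)$. For a full answer $\sigma$ to a context $q$, the number $r_\sigma$ is the probability, over the verifier's coins, that it asks $q$ and accepts $\sigma$. It can be computed exactly in polynomial space by enumerating the coins. Membership in $\Omega$ can be decided in polynomial space under either convention of Section~\ref{sec:games}. Run the algorithm of Theorem~\ref{thm:alg} with $\epsilon=(c(n)-s(n))/3$, recomputing its input on demand. Accept if the estimate exceeds $(c(n)+s(n))/2$. This decides the language in space $(k^kn)^{O(k)}$.

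\noindent
\textbf{Constantly many provers.}
For constant $k$, the space bound is polynomial. Conversely, the theorem of~\cite{IKM} gives a two-prover system for every language in $\PSPACE$. For two provers the conventions on $\Omega$ agree, since a pair of questions outside the support can be answered by the product of the marginals. Adding provers who receive a fixed question and whose answers are ignored does not change the value.

\noindent
\textbf{A growing number of provers.}
If $k=o(\sqrt{n/\log n})$, the logarithm of the space bound is $O(k^2\log k+k\log n)=o(n)$. \hfill$\square$

\end{document}
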